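# Poisson Spacing and the Sample Complexity of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn an equally weighted mixture of about $k$ unit Gaussians on the line when the means form a Poisson process of intensity $\lambda$.

For fixed $\lambda$ and small $\epsilon$, the answer is $k^3\epsilon^{-2}\exp\big((6+o(1))(\lambda\log k)^{2/3}\big)$. This is larger than what the minimum gap, or a pair correlation factor of any bounded range, would predict.

When $\lambda$ is of order $\sqrt{\log k}$, we find the exact exponent of $k$, in terms of the trigamma function. For larger $\lambda$, no power of $k$ suffices.

## 1 Introduction

A uniform spherical Gaussian mixture on the line with $K$ components is a distribution
$$\Gamma_\mu=\frac1K\sum_{j=1}^K\mathcal N(\mu_j,1),\qquad \mu_1\le\dots\le\mu_K .$$
We observe $n$ independent samples and want to recover the means. In the worst case this takes a number of samples exponential in $K$. We study what it takes when the means are placed at random.

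**Definition 1.** An estimate $\hat\mu_1\le\dots\le\hat\mu_K$ has *$\epsilon$-precision* if $|\hat\mu_j-\mu_j|\le\epsilon$ for every $j$.

### 1.1 Main Contribution

Aryan [2] bounded the sample complexity in terms of the *pair correlation factor* (PCF)
$$\mathcal P(\mu_m)=\prod_{j\ne m}|\mu_m-\mu_j|,$$
and argued that it is more informative than the minimum gap $g_{\min}$. He singles out Poisson spacing as a natural case in which this should matter [2, §2.1], but does not determine the sample complexity there.

**Definition 2 (Poisson mixture).** Let $k$ be a positive integer and let $\Pi$ be a Poisson process of intensity $\lambda$ on $\mathbb R$. The means $\mu_1<\dots<\mu_K$ are the points of $\Pi$ in $[0,k/\lambda]$, so that $\mathbb EK=k$. An algorithm is given $k,\lambda,K$ and $n$ samples from $\Gamma_\mu$. The *sample complexity* $n(k,\lambda,\epsilon)$ is the least $n$ for which some algorithm achieves $\epsilon$-precision with probability at least $1/2$, over both the means and the samples.

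Our question is: *what is the sample complexity of a Poisson mixture, and which arrangement of means is responsible for it?*

We prove matching upper and lower bounds. The lower bound comes from a cluster whose size grows with $k$. All of its gaps are $k^{-o(1)}$, far larger than $g_{\min}\approx1/(\lambda k)$.

**Outline of the Paper.** Section 1.2 reviews earlier work and §1.3 states the theorem. Section 2 gives two corollaries, comparisons and an overview of the proof. Sections 3–5 develop the upper bound and Section 6 the lower bound. Section 7 completes the proofs.

### 1.2 Historical Background

For a fixed number of components the problem is well understood. Hardt and Price [7] settled the case of two Gaussians. Heinrich and Kahn [8] and Wu and Yang [20] found optimal rates for location mixtures.

For uniform weights, Hundrieser, Manole, Litskevich and Munk [9] obtained local minimax rates involving products of distances between clusters. Nguyen, Le, Rinaldo and Ho [13] showed that, for separated clusters, the power of the minimum gap depends on the size of the largest cluster. The constants in both papers depend on $k$.

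For growing $k$, Moitra and Valiant [12] proved an exponential lower bound. Gassiat and Naulet [4] treat the related problem of estimating the number of separated components, with rates sharp up to $e^{O(k)}$. Random means appear in the lower bounds of Anderson et al. [1], where they lie in a unit cube, and of Regev and Vijayaraghavan [17], where the dimension grows.

### 1.3 Poisson spacing of means and sample complexity

Put
$$S(\theta)=\sum_{q=1,3,5,\dots}\frac1{(q-\theta)^2},\qquad 
\Psi=\Psi(k,\lambda)=\min_{0<\theta<1}\Big(\frac{\log k}{\theta}+4\lambda^2S(\theta)\Big).$$
The quantity $4S(\theta)$ is the trigamma function at $(1-\theta)/2$. Throughout, we write
$$L=\log k,\qquad \mathcal E=\sqrt L\,\log L .$$

**Theorem 1.** *For every $A\ge1$ there is a constant $C$ such that the following holds as $k\to\infty$, uniformly for $A^{-1}\le\lambda\le A\sqrt L$.*

1. *If $0<\epsilon<1$ and $n\ge k\epsilon^{-2}e^{2\Psi+C\mathcal E}$, a minimum distance estimator achieves $\epsilon$-precision with probability $1-o(1)$.*
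2. *If $0<\epsilon\le\exp(-L^{3/4})$ and $n\le k\epsilon^{-2}e^{2\Psi-C\mathcal E}$, every algorithm achieves $\epsilon$-precision with probability $o(1)$.*

**Remark 1.** Part 2 applies to algorithms that know the law of the means. Its range includes every $\epsilon\le k^{-c}$ with $c>0$ fixed, and hence the range $\epsilon<g_{\min}$ considered in [2].

**Remark 2.** The theorem concerns the number of samples. We make no claim about running time.

## 2 How the Result Compares with Prior Work

The bound of [2, Corollary 1] is $c(\sigma,k)\epsilon^{-2}/\min_m\mathcal P(\mu_m)^2$, where $\sigma^2$ is the variance of the mixture and $c(\sigma,k)\ge(4k\sigma^4)^k$. Here $\sigma\asymp k/\lambda$ and every distance is at most $k/\lambda$, so that bound is $e^{\Omega(k\log k)}\epsilon^{-2}$. We know of no published bound for this model that is polynomial in $k$. Theorem 1 gives the power of $k$ and the next term.

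**Corollary 1.** *If $\lambda$ is bounded away from zero, $\lambda=o(\sqrt{\log k})$ and $\epsilon\le\exp(-L^{3/4})$, then*
$$n(k,\lambda,\epsilon)=\frac{k^3}{\epsilon^2}\exp\Big((6+o(1))(\lambda\log k)^{2/3}\Big).$$

Appendix A compares this with the predictions of the minimum gap and the PCF.

### 2.1 Methods that assume separation

The results of Moitra [11] and of Qiao et al. [16] give polynomial bounds on the line when all gaps are at least about $(\log k)^{-1/2}$. A Poisson mixture is far from satisfying this. Its threshold nevertheless occurs at the same scale, with the average gap in place of the minimum gap. At that scale we obtain the exact exponent.

**Corollary 2.** *If $\lambda=b\sqrt{\log k}$ with $b>0$ fixed and $\epsilon\le\exp(-L^{3/4})$, then*
$$n(k,\lambda,\epsilon)=k^{E(b)+o(1)}\epsilon^{-2},\qquad E(b)=1+2\min_{0<\theta<1}\big(\theta^{-1}+4b^2S(\theta)\big).$$
*We have $E(b)\to3$ as $b\to0$ and $E(b)\sim\pi^2b^2$ as $b\to\infty$. If $\lambda/\sqrt{\log k}\to\infty$ and $\epsilon\le\lambda^{-1}\exp(-L^{3/4})$, then $\epsilon^2n(k,\lambda,\epsilon)$ grows faster than every power of $k$.*

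### 2.2 A Conjecture for Unknown Weights

Our test functions have, on average, one zero for each neighbouring mean. An algorithm that must also estimate the weights should need two. This suggests the following, which we do not prove.

**Conjecture.** *For the same mixtures with the weights treated as unknown, the largest Cramér–Rao variance of a mean is, with probability $1-o(1)$, equal to $n^{-1}k\exp\big(4\Psi(k,\sqrt2\lambda)+O(\mathcal E)\big)$.*

### 2.3 Proof Overview

We replace $\log(1/\mathcal P)$ by a potential $U$ that solves an obstacle problem in the complex plane. A conformal map turns the large deviations of $U$ into a quadratic optimization problem, whose solution gives $S(\theta)$.

To compare two mixtures, we integrate the difference of their counting functions against an entire function with the same signs. Sign changes are used for moment comparison in [20], and Gaussian localization is used in [16]. The samples determine the smoothed difference accurately only up to a slowly varying additive term. We control that term using rare gaps in $\Pi$.

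For the lower bound, we find a cluster described by the extremal map. A Blaschke product then gives a motion of its means that barely changes the mixture.

**Conventions.** In Sections 3–7, $k$ is large and the positive constants $c,C$ depend only on $A$. They may change from line to line. Note that $L\le\Psi\le CL$. We write $\phi$ for the standard normal density, $z=x+iy$, and $P_Z(z)=\prod_{p\in Z}(z-p)$. We fix
$$\kappa=\frac{\log L}{\sqrt L},\qquad\alpha=\frac14-3\kappa,\qquad \ell=L^3,\qquad N=L^6,\qquad\rho=\frac1N .$$

We use two standard facts about Poisson processes [10]. Mecke's formula gives $\mathbb E\sum_m g\big((\Pi-\mu_m)\setminus\{0\}\big)=k\,\mathbb Eg(\Pi)$ for $g\ge0$. Harris's inequality says that increasing functions of $\Pi$ are positively correlated.

## 3 A Potential in Place of the Pair Correlation Factor

We begin with a classical result on quadrature domains. Such domains also arise in large deviations for random zeros [14].

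**Theorem 2 (Sakai [18]; see also [6]).** *Let $Z\subset\mathbb C$ be finite. Among the nonnegative functions $\alpha|z|^2-\log|P_Z|-v$ with $v$ subharmonic on $\mathbb C$, there is a smallest one, $U_Z$. The set $D=\{U_Z>0\}$ is bounded and open, contains $Z$, and has area $\pi|Z|/(2\alpha)$. Moreover,*
$$U_Z=V_Z-\log|P_Z|,\qquad V_Z(z)=\frac{2\alpha}{\pi}\int_D\log|z-\zeta|\,dA(\zeta).$$

Thus $U_Z$ is the smallest nonnegative solution of $\Delta U\le4\alpha-2\pi\sum_{p\in Z}\delta_p$. It follows that $U_Z$ increases with $Z$ and commutes with translations and reflections. From now on $Z$ is real.

**Lemma 1.** *The function $V_Z$ is $\sqrt{2|Z|}$-Lipschitz. The function $U_Z(x+iy)$ is even in $y$ and nonincreasing in $|y|$. Each component of $D$ is simply connected and meets $\mathbb R$ in an interval.*

*Proof.* Among sets of a given area, $\int_D|z-\zeta|^{-1}dA(\zeta)$ is largest for a disc centred at $z$. This gives the Lipschitz bound.

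For monotonicity we use the reflection argument of [6]. Fix $t>0$ and replace $U_Z(x+iy)$, for $y>t$, by its minimum with $U_Z(x+i(2t-y))$. The new function satisfies the differential inequality on both sides of the line $y=t$. It is at most $U_Z$, with equality on that line, so it inherits the mean value inequality there. By minimality it equals $U_Z$, which proves monotonicity.

Hence $D$ is a union of vertical segments centred on $\mathbb R$, and the last claim follows. ∎

For $0\notin Z$ define
$$T(Z)=\sup_g\Big(\sum_{p\in Z}g(p)-\lambda\int_{\mathbb R}(e^{g}-1)\Big),$$
where $g\ge0$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

**Lemma 2.** *For $0<\theta<1$ we have $U_Z(0)\le T(Z)/\theta+\lambda^2S(\theta)/\alpha$.*

*Proof.* We may assume $0\in D$. Let $w(\zeta)=\sum_{q\ge1}a_q\zeta^q$, with $a_1>0$, map the unit disc conformally onto the component of $D$ containing $0$. By symmetry the $a_q$ are real, and $w$ maps $(-1,1)$ increasingly onto the real points of the component.

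Let $\zeta_j$ be the preimages of the points of $Z$ in this component. The function
$$U_Z(w(\zeta))-\alpha|w(\zeta)|^2+\sum_j\log\Big|\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}\Big|$$
is harmonic in the disc. Its first and last terms tend to zero as $|\zeta|\to1$. The mean value property and Parseval's identity give
$$U_Z(0)=\sum_j\log\frac1{|\zeta_j|}-\alpha\sum_qa_q^2 .$$

Take $g=\theta\log(1/|w^{-1}|)$ on $w((-1,1))$ and $g=0$ elsewhere. Integration by parts gives
$$\int(e^g-1)=\theta\int_0^1\big(w(\zeta)-w(-\zeta)\big)\zeta^{-\theta-1}d\zeta=2\theta\sum_{q\text{ odd}}\frac{a_q}{q-\theta}.$$
The series converges absolutely because $\sum a_q^2<\infty$. Therefore
$$U_Z(0)\le\frac{T(Z)}\theta+\sum_{q\text{ odd}}\Big(\frac{2\lambda a_q}{q-\theta}-\alpha a_q^2\Big).$$
Maximizing each term over $a_q$ finishes the proof. ∎

The next proof uses the convex minorant decomposition of a random walk [19]. Groeneboom and Pyke [5] study closely related statistics in this way.

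**Lemma 3.** *Let $Z=\Pi\cap[-\ell,\ell]$. There is $s\in[c,1]$ such that $\mathbb Ee^{sU_Z(0)}\le k^{-1}e^{s\Psi+C\mathcal E}$.*

*Proof.* Put $\beta=L^{-1/2}$. We first show that
$$\mathbb Ee^{(1-\beta)T(Z)}\le e^{C\mathcal E}.\tag{3.1}$$
The two half-lines contribute independent terms $T_+$ and $T_-$ with the same law, so it suffices to treat $T_+$.

Let $X_1,X_2,\dots$ be the successive gaps of $\{0\}\cup\Pi$ to the right of $0$, multiplied by $\lambda$. They are independent standard exponentials. If $Z$ has $r$ positive points, then
$$T_+\le\sup_{g_1\ge\dots\ge g_r\ge0}\ \sum_{i\le r}\big(g_i-X_i(e^{g_i}-1)\big).$$

The greatest convex minorant of the partial sums splits $X_1,\dots,X_r$ into blocks. Call their lengths $j_1,\dots,j_p$ and their averages $u_1<\dots<u_p$. Each block has sum at most $\lambda\ell$, and its partial sums lie above its chord. By Abel summation, replacing each $X_i$ by its block average can only increase the sum above. Thus
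$$T_+\le\sum_{i\le p}j_iI(u_i),\qquad I(u)=(u-1-\log u)\mathbf 1_{u<1}.$$

Now sum over all $p$ and all block lengths. For given lengths the blocks are independent. Almost surely exactly one cyclic shift of a block of length $j$ lies above its chord, so this condition has probability $1/j$ given the average. After summing over lengths, the ordering of the averages contributes $1/p!$ by symmetry. Writing $\bar X_j$ for the average of $j$ exponentials, we obtain
$$\mathbb Ee^{(1-\beta)T_+}\le\sum_{p\ge0}\frac{M^p}{p!},\qquad M=\sum_{j\ge1}\frac1j\,\mathbb E\big[e^{(1-\beta)jI(\bar X_j)};\ j\bar X_j\le\lambda\ell\big].$$

Chernoff's bound gives $\mathbb P(jI(\bar X_j)\ge t)\le e^{-t}$, so each expectation is at most $1/\beta$. For $j>10\lambda\ell$ the constraint forces $I(\bar X_j)\ge1$, and the expectation is at most $e^{-\beta j}/\beta$. Hence $M\le C\beta^{-1}\log L$, which proves (3.1).

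Let $\theta$ attain the minimum defining $\Psi$. Then $\theta\ge L/\Psi\ge c$ and
$$\lambda^2S(\theta)/\alpha=\Psi-L/\theta+O(\kappa L).$$
Take $s=(1-\beta)\theta$ and combine Lemma 2 with (3.1). ∎

## 4 Entire Functions with Prescribed Sign Changes

We first identify the test functions that can be integrated against a function known only after smoothing.

**Lemma 4.** *Let $F$ be bounded with compact support, and let $f=F*\phi$. Suppose $|f(x)-f(x')|\le\delta$ whenever $|x-x'|\le1$. If $G$ is entire and $|G(z)|\le e^{y^2/2-\kappa|z|^2}$, then*
$$\Big|\int_{\mathbb R}G(x)\big(F(x)-f(0)\big)dx\Big|\le L^C\delta .$$

*Proof.* Put $\psi(x)=\int G(x+iy)\phi(y)dy$. Then $|\psi(x)|\le\kappa^{-1/2}e^{-\kappa x^2}$. The planar Gaussian is rotation invariant, so the mean value property gives $\psi*\phi=G$. The integral therefore equals $\int\psi\,(f-f(0))$. Finally, $|f(x)-f(0)|\le\delta(1+|x|)$. ∎

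We construct such functions using the one-point case of an extension theorem.

**Theorem 3 (Ohsawa–Takegoshi [15]).** *If $v$ is continuous and subharmonic on $\mathbb C$, there is an entire function $g$ with $g(0)=1$ and*
$$\int_{\mathbb C}|g|^2e^{-v}(1+|z|^2)^{-2}dA\le Ce^{-v(0)},$$
*where $C$ is absolute.*

**Definition 3.** A finite real set $\Sigma$ is *attached* to $Z$ if all but at most five points $\sigma\in\Sigma$ have distinct partners $p(\sigma)\in Z$, and the open intervals between $\sigma$ and $p(\sigma)$ are pairwise disjoint. We write $Z_0$ for the points of $Z$ that are not partners.

Put $z^\sharp=x+i\sqrt{y^2+\rho^2}$.

**Lemma 5.** *Let $\Sigma,Z\subset[-2\ell,2\ell]$, with $|Z|\le N$ and $\Sigma$ attached to $Z$. There is an entire function $G$ such that $GP_\Sigma\ge0$ on $\mathbb R$,*
$$|G(z)|\le L^C\exp\big(V_Z(0)-U_Z(z^\sharp)+y^2/2-2\kappa|z|^2\big),\tag{4.1}$$
*and, for real $|x|\le L^{-C}$,*
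$$|G(x)|\ge|P_\Sigma(x)|\max\Big(|P_{Z_0}(i\rho)|,\ \frac{|P_Z(i\rho)|}{|P_\Sigma(i\rho)|}\Big).\tag{4.2}$$

*Proof.* Apply Theorem 3 to $v=\alpha|z|^2-V_Z$. By Lemma 1, $v$ varies by $O(1)$ on the disc of radius $1/(N+|z|)$ about $z$. The submean inequality on that disc gives $|g(z)|^2\le(L+|z|)^Ce^{v(z)-v(0)}$.

Set $H(z)=e^{-z^2/4}g(z)\overline{g(\bar z)}$. Then $H\ge0$ on $\mathbb R$, $H(0)=1$, and
$$|H(z)|\le(L+|z|)^C\exp\big(V_Z(0)-V_Z(z)+y^2/2-3\kappa|z|^2\big).$$
In particular $|H|\le L^C$ for $|z|\le\rho$. By Cauchy's estimate, $H(x)\ge1/2$ for $|x|\le L^{-C}$.

Let $Z_1$ consist of every second point of $Z_0$, and put $Q(z)=\prod_{p\in Z_1}((z-p)^2+\rho^2)$. On $[-2\ell,2\ell]$, the function $t\mapsto\log|z^\sharp-t|$ has supremum norm and total variation $O(\log(L+|z|))$. Pair each $\sigma$ with its partner, and pair consecutive points of $Z_0$. Each pairing uses disjoint intervals, so
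$$\begin{aligned}\log|P_\Sigma(z^\sharp)|&=\log|P_{Z\setminus Z_0}(z^\sharp)|+O(\log(L+|z|)),\\ 2\log|P_{Z_1}(z^\sharp)|&=\log|P_{Z_0}(z^\sharp)|+O(\log(L+|z|)).\end{aligned}\tag{4.3}$$

Take $G=L^{C_0}P_\Sigma QH$, with $C_0$ a large constant. We have
$$|P_\Sigma(z)|\le|P_\Sigma(z^\sharp)|,\qquad |Q(z)|\le|P_{Z_1}(z^\sharp)|^2,\qquad |V_Z(z)-V_Z(z^\sharp)|\le1 .$$
Together with (4.3) these give (4.1), since one factor $e^{-\kappa|z|^2}$ absorbs the powers of $|z|$.

For real $|x|\le\rho/N$ we have $Q(x)=|P_{Z_1}(x+i\rho)|^2\ge e^{-2}|P_{Z_1}(i\rho)|^2$. Now (4.3) at $z=0$ gives (4.2). ∎

## 5 Stability of the Means

For a signed measure, let $\|\cdot\|$ be the supremum of the absolute mass of an interval of length at most $1$. This section proves the following estimate.

**Proposition 1.** *With probability $1-o(1)$, every $0\le\nu_1\le\dots\le\nu_K\le k/\lambda$ satisfies*
$$\min\big(1,\max_j|\mu_j-\nu_j|\big)\le e^{\Psi+C\mathcal E}K\|\Gamma_\mu-\Gamma_\nu\|.$$

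Assume $K\le2k$ and fix $\nu\ne\mu$. Let $h=\max_j|\mu_j-\nu_j|$ be attained at $j=m$. Put
$$\bar h=\min(1,h),\qquad\delta=K\|\Gamma_\mu-\Gamma_\nu\|,\qquad F(x)=\#\{j:\mu_j\le x\}-\#\{j:\nu_j\le x\}.$$
Then $f=F*\phi$ is $K$ times the difference of the two distribution functions, so it satisfies the hypothesis of Lemma 4. Also $\int|F|\le Kh\le k^3\bar h$.

### 5.1 The largest displacement

Let $I_j$ be the open interval between $\mu_j$ and $\nu_j$. Almost everywhere, $F=\sum_j\operatorname{sgn}(\nu_j-\mu_j)\mathbf 1_{I_j}$. Both sequences are sorted, so if $i<j$ carry opposite signs then $I_i$ lies to the left of $I_j$.

Group the nonempty $I_j$ into maximal runs of equal sign. For each run other than the one containing $I_m$, choose a point $\sigma$ and its partner as follows.

- For a run to the right of $I_m$, with first index $j$, take the left endpoint of $I_j$, with partner $\mu_j$.
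- For a run to the left of $I_m$, with last index $j$, take the right endpoint of $I_j$, with partner $\mu_j$.

Call the resulting set $\Sigma$. The partners are distinct and differ from $\mu_m$. The intervals between points and their partners are disjoint and have length at most $h$.

The points of $\Sigma$ separate consecutive runs. Thus, for any interval $W$, the product $P_{\Sigma\cap W}F$ has constant sign on $W$. At most two points of $\Sigma\cap W$ have their partners outside $W$.

Define
$$Z_m=\big((\Pi-\mu_m)\cap[-\ell,\ell]\big)\setminus\{0\},\qquad \xi(Z)=\max_{x\in\mathbb R}\exp\big(-U_Z(x+i\rho)-|x|/L\big).$$
Note that $0<\xi(Z)\le1$ and that $\xi$ decreases as $Z$ grows.

**Lemma 6.** *If $|Z_m|\le N$ and $U_{Z_m}(0)\le L^2$, then*
$$\bar h\le L^Ce^{U_{Z_m}(0)}\big(\delta+\xi(Z_m)|f(\mu_m)|\big).$$

*Proof.* Translate and reflect so that $\mu_m=0$ and $\nu_m=h$. Write $Z=Z_m$ and $W=[-\ell,\ell]$. Apply Lemma 5 to $\Sigma\cap W$ and $Z$. Divide the resulting function by $|P_Z(0)|$, and choose its sign so that $GF\ge0$ on $W$.

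By (4.1), $\int|G|\le L^Ce^{U_Z(0)}\xi(Z)$. Lemma 4 therefore gives
$$\int GF\le L^Ce^{U_Z(0)}\big(\delta+\xi(Z)|f(0)|\big).\tag{5.1}$$

For a lower bound, let $h'=\bar hL^{-C_0}$ with $C_0$ large, and let $x\in[h',2h']$. Every $\sigma$ lies outside $(0,h)$, and its partner lies at least as far out on the same side. The intervals joining them are disjoint and at distance at least $h'$ from $x$. Those inside $W$ have total length at most $\min(Nh,2\ell)\le N\bar h$. Integrating $dt/|t-x|$ over the latter gives
$$\sum_\sigma\log\frac{|x-p(\sigma)|}{|x-\sigma|}\le2\log(1+N\bar h/h')\le C\log L .$$

Each partner $p$ is negative or at least $h$, so $|x-p|\ge(1-1/N)|p|$. A point $\sigma$ whose partner is outside $W$ satisfies $|x-\sigma|\ge1$ if $h\le1$, and $|x-\sigma|\ge L^{-C_0}$ otherwise. Since $|P_{Z_0}(i\rho)|\ge|P_{Z_0}(0)|$, the bound (4.2) now gives $|G(x)|\ge L^{-C}$.

As $F\ge1$ on $(0,h)$, we get $\int_WGF\ge L^{-C}\bar h$. Outside $W$ we have $|G|\le e^{-L^5}$, so that region contributes at most $e^{-L^4}\bar h$ in absolute value. Comparison with (5.1) proves the lemma. ∎

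### 5.2 The additive term

The number $\delta$ controls only the increments of $f$. We now find places where $f$ itself must be small.

Put $\bar\xi=\mathbb E\,\xi(\Pi\cap[-\ell,\ell])$. Lemma 1 gives $\xi(Z)\ge e^{-U_Z(0)}$, so Lemma 3 and Markov's inequality give $\bar\xi\ge e^{-CL}$.

**Definition 4.** A point $b$ is an *anchor* of the window $W=[a-\ell,a+\ell]$ if $|b-a|\le\ell/2$, the interval $[b-2,b+2]$ contains no point of $\Pi$, and there is a set $Z$ with $\Pi\cap W\subset Z\subset W$ and $|Z|\le N$ such that
$$e^{-U_Z(b+i\rho)}\ge\bar\xi/2,\qquad U_Z(x+i\rho)\ge U_Z(b+i\rho)-|x-b|/L\quad(x\in\mathbb R).\tag{5.2}$$

**Lemma 7.** *A given window has an anchor with probability at least $\bar\xi e^{-C\mathcal E}$.*

*Proof.* Take $a=0$ and $Z=\Pi\cap W$. Since $\xi\le1$, we have $\mathbb P(\xi(Z)\ge\bar\xi/2)\ge\bar\xi/2$. On this event, a maximizer $b$ in the definition of $\xi$ satisfies (5.2) and $|b|\le CL^2$. The probability that $|Z|>N$ is at most $e^{-L^2}$.

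Hence there is an integer $j$ such that, with probability at least $\bar\xi/\ell$, we have $|Z|\le N$ and such a $b$ lies in $[j,j+1]$. Consider the event that this has positive conditional probability given $\Pi\setminus[j-2,j+3]$. That event has probability at least $\bar\xi/\ell$. Independently of it, $[j-2,j+3]$ is empty with probability $e^{-5\lambda}$. When both occur, adding suitable points in $[j-2,j+3]$ produces the set required in Definition 4. ∎

**Lemma 8.** *If $b$ is an anchor and $|f(b)|\le1/2$, then $|f(b)|\le e^{C\mathcal E}\delta/\bar\xi+e^{-L^3}\bar h$.*

*Proof.* Translate so that $b=0$. Put $J=[-2,2]$ and $f_0=f(0)$, and assume $f_0\ne0$. There is no mean in $J$, so $F$ is nonincreasing and integer valued there. Thus $|F-f_0|\ge|f_0|$ on $J$, and $F-f_0$ changes sign at most once in $J$.

Form $\Sigma'$ from $\Sigma\cap(W\setminus J)$ by adding this sign change, if it exists. Also add whichever endpoints of $J$ are needed to make $P_{\Sigma'}\cdot(F-f_0\mathbf 1_J)$ have constant sign on $W$. Then $\Sigma'$ is attached to the set $Z$ of Definition 4. With $G$ from Lemma 5, put
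$$G_1(z)=\pm\frac{G(z)}{|P_Z(i\rho)|}\Big(\frac{\sin z}{z}\Big)^{2r},\qquad r=\lceil C_0\log L\rceil,$$
with the sign chosen so that $G_1\cdot(F-f_0\mathbf 1_J)\ge0$ on $W$.

We have $V_Z(0)=U_Z(i\rho)+\log|P_Z(i\rho)|+O(1)$. By (4.1) and (5.2),
$$|G_1(x)|\le L^C4^{-r}e^{|x|/L-2\kappa x^2}\qquad(x\notin J).$$

Next, if $|\sigma|\ge2$ and $|x|\le\rho$, then $|x-\sigma|/|i\rho-\sigma|\ge1-\rho$. At most one point of $\Sigma'$ has $|\sigma|<2$, and its ratio is at least $|x-\sigma|/3$. So (4.2) gives $\int_J|G_1|\ge L^{-C}$, with $C$ independent of $C_0$.

Choose $C_0$ so that $\int_{J^c}|G_1|\le\frac12\int_J|G_1|$. Splitting the line into $J$, $W\setminus J$ and $W^c$, we obtain
$$\int G_1\cdot(F-f_0)\ge\tfrac12L^{-C}|f_0|-e^{-L^4}\bar h .$$

Finally, $|\sin z/z|\le e^{|y|}$ and $2r|y|-\kappa y^2\le r^2/\kappa\le C\mathcal E$. Hence
$$|G_1(z)|\le e^{C\mathcal E}\bar\xi^{-1}e^{y^2/2-\kappa|z|^2}.$$
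Lemma 4 bounds the same integral above by $e^{C\mathcal E}\delta/\bar\xi$. ∎

*Proof of Proposition 1.* We claim that the following hold with probability $1-o(1)$.

- (a) We have $k/2\le K\le2k$, and each unit interval in $[-\ell,k/\lambda+\ell]$ contains at most $L^2$ points of $\Pi$.
- (b) Every point of $[0,k/\lambda]$ is within $e^{C\mathcal E}/\bar\xi$ of an anchor.
- (c) For every $m$, we have $e^{U_{Z_m}(0)}(1+\xi(Z_m)/\bar\xi)\le e^{\Psi+C\mathcal E}$.

Statement (a) follows from Poisson tail bounds.

For (b), start at any integer in $[0,k/\lambda]$ and take $\lceil L^2e^{C\mathcal E}/\bar\xi\rceil$ consecutive windows, which may extend beyond $k/\lambda$. They are independent. By Lemma 7, the probability that none has an anchor is at most $e^{-L^2}$. Now take a union bound.

For (c), recall that $U_Z(0)$ increases and $\xi(Z)$ decreases with $Z$. With $Z$ and $s$ as in Lemma 3, Mecke's formula and Harris's inequality give
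$$\mathbb E\sum_me^{sU_{Z_m}(0)}\Big(1+\frac{\xi(Z_m)}{\bar\xi}\Big)^s\le k\,\mathbb Ee^{sU_Z(0)}\ \mathbb E\Big(1+\frac{\xi(Z)}{\bar\xi}\Big)\le2e^{s\Psi+C\mathcal E}.$$
Markov's inequality proves (c).

Assume (a)–(c). If $\delta>e^{-\Psi-\mathcal E}$ there is nothing to prove, so suppose otherwise. Then $\delta\le e^{-\mathcal E}/k$. Outside $[-L,k/\lambda+L]$ we have $|f|\le Ke^{-L^2/2}$, and summing increments shows that $|f|\le1/2$ everywhere.

Apply Lemma 8 at an anchor supplied by (b), and sum increments from there to $\mu_m$. This gives
$$|f(\mu_m)|\le e^{C\mathcal E}\delta/\bar\xi+e^{-L^3}\bar h .$$
Lemma 6 and (c) now yield $\bar h\le e^{\Psi+C\mathcal E}\delta+\bar h/2$. ∎

## 6 Clusters That Are Hard to Learn

Put $\lambda'=\lambda(1-1/L)$, and let $\sum'$ denote a sum over odd $q\le L$. The proof of Lemma 2 suggests the polynomial
$$w(\zeta)=\sum{}'a_q\zeta^q,\qquad a_q=\frac{4\lambda'}{q-\theta}.$$
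To choose $\theta$, define
$$\mathcal I=8\lambda'^2\theta^2\sum{}'(q-\theta)^{-3},\qquad\omega^2=16\lambda'^2\sum{}'q(q-\theta)^{-4}.$$
The quantity $\mathcal I+3\omega$ increases continuously from $O(\sqrt L)$ to infinity on $[0,1)$. We take $\theta$ to solve
$$\mathcal I+3\omega=L-C_1\mathcal E,\tag{6.1}$$
where the constant $C_1$ is fixed below.

If $\theta\le1/2$, then $\omega\le C\sqrt L$ and so $L/2\le\mathcal I\le CL\theta^2$. Thus $\theta\ge c$ in all cases. From $\mathcal I\le L$ we get $(1-\theta)^3\ge c\lambda^2/L$. Also $2\mathcal I\le\omega^2\le2\mathcal I/(\theta^2(1-\theta))$. These inequalities imply $\mathcal I\sim L$ and
$$1-\theta\ge cL^{-1/3},\qquad1.4\sqrt L\le\omega\le C\sqrt{\frac L{1-\theta}},\qquad\lambda^2S(\theta)\le CL,\qquad w(1)\le C\mathcal E .\tag{6.2}$$
For large $k$ the constants here do not depend on $C_1$. Moreover $w'\ge c$ on $[-1,1]$, and $w,w',w''$ are at most $L^C$ in modulus on the unit disc.

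Put $\gamma=\exp(-L^{0.7})$ and $R=w(1)+\mathcal E$.

**Definition 5.** A *hard cluster* is a set of means $a+w(\zeta_j)$, $0\le j\le r$, with $\zeta_0=0$ and $r\le L^C$, such that:

1. the $\zeta_j$ lie in $(-1,1)$, at distance at least $\gamma$ from each other and from $\pm1$;
2. $\sum_{j\ge1}\log(1/|\zeta_j|)-\frac14\sum'a_q^2\ge\Psi-C\mathcal E$;
3. every point of $[a-R,a+R]$ is within distance $1$ of some mean of the mixture.

**Lemma 9.** *For suitable constants, a hard cluster exists with probability $1-o(1)$.*

*Proof.* Split $\Pi$ into independent processes $\Pi'$ and $\Pi''$ of intensities $\lambda'$ and $\lambda/L$. With probability $1-o(1)$, the process $\Pi''$ has at least $kL^{-C}$ points $a$ whose intervals $[a-R,a+R]$ are disjoint and lie in $[0,k/\lambda]$. By independence, it suffices to show that $\Pi'$ completes a given $a$ to a hard cluster with probability at least $e^{\mathcal E}/k$.

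In the coordinate $\zeta\in(-1,1)$, the process $\Pi'$ has intensity $\lambda'w'(\zeta)$. Let $\Xi$ be the sum of $\log(1/|\zeta|)$ over its points. For $s<1$,
$$\Lambda(s):=\log\mathbb Ee^{s\Xi}=2\lambda'\sum{}'\frac{s\,a_q}{q-s}.$$
Direct calculation gives
$$\Lambda(\theta)=\frac\theta2\sum{}'a_q^2,\qquad\theta\Lambda'(\theta)-\Lambda(\theta)=\mathcal I,\qquad\Lambda''(\theta)=\omega^2 .$$

Tilt the law by $e^{\theta\Xi-\Lambda(\theta)}$. The tilted process is Poisson with intensity $\lambda'w'(\zeta)|\zeta|^{-\theta}$. By (6.2), its total mass is at most $L^C$, and any interval of length $2e^{-\sqrt L}$ has mass at most $e^{-cL^{1/6}}$. So, with tilted probability $1-o(1)$, there are at most $L^C$ points, at distance at least $e^{-\sqrt L}$ from each other and from $0,\pm1$.

By Chebyshev's inequality and the pigeonhole principle, there is a number $t$ with $|t-\Lambda'(\theta)|\le2\omega$ for which these properties and $\Xi\in[t,t+1]$ hold with tilted probability at least $c/\omega$. By (6.1),
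$$d:=L-C_1\mathcal E-\theta t+\Lambda(\theta)=3\omega-\theta\big(t-\Lambda'(\theta)\big)\in[\omega,5\omega].$$

Under the original law, consider three increasing events.

- Some subset of the points has the properties just listed, with its sum in $[t,t+1]$. This has probability at least $L^{-C}e^{\Lambda(\theta)-\theta t}$.
- There is a point with $\zeta\in[e^{-d-1},e^{-d}]$. This has probability at least $ce^{-d}$.
- The points of $\Pi'\cap[a-R,a+R]$ ensure condition 3. This has probability at least $e^{-CR}$.

By Harris's inequality, all three occur with probability at least $k^{-1}e^{(C_1-C)\mathcal E}$. We fix $C_1$ so that this is at least $e^{\mathcal E}/k$.

Take as cluster the point $a$, the subset from the first event, and the point from the second. Condition 1 holds because $1.4\sqrt L\le d\le CL^{2/3}$. The left side of condition 2 is at least
$$t+d-\frac14\sum{}'a_q^2=\frac{L-C_1\mathcal E}\theta+4\lambda'^2\sum{}'\frac1{(q-\theta)^2}-\frac{1-\theta}\theta\,d .$$
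By (6.2), the middle term is $4\lambda^2S(\theta)-O(1)$ and the last is $O(\sqrt L)$. The total is therefore at least $\Psi-C\mathcal E$. ∎

Now label the means in random order, so that given $K$ they are independent and uniform on $[0,k/\lambda]$. Divide this interval into equal cells of length between $\gamma^2/2$ and $\gamma^2$. A *box* is a product of $K$ cells.

**Lemma 10.** *Suppose $K\ge k/2$ and the box $\mathcal B$ contains a configuration with a hard cluster. There is a smooth vector field $u$ on $\mathcal B$, moving only the coordinates of that cluster, such that:*

1. *$|u_j|\le2$ for all $j$, and $|u_{j_*}|\ge0.9$ for one fixed index $j_*$;*
2. *$|\operatorname{div}u|\le L^C/\gamma$;*
3. *the Fisher information of $\Gamma_\mu$ in the direction $u$ is at most $k^{-1}e^{-2\Psi+C\mathcal E}$.*

*Proof.* Fix one such configuration, and label its cluster $0,\dots,r$. For $\mu\in\mathcal B$ put $\zeta_j=w^{-1}(\mu_j-a)$. These numbers vary by $O(\gamma^2)$ over the box. Define
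$$\chi(\zeta)=\frac14\sum_{q,q'}{}'a_qa_{q'}\big(\zeta^{|q-q'|}-\zeta^{q+q'}\big),\qquad B(\zeta)=e^{\chi(\zeta)}\prod_{j=0}^r\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad v_j=\frac{w'(\zeta_j)}{B'(\zeta_j)} .$$
The $v_j$ are real. On the unit circle $|B|=e^{(\operatorname{Im}w)^2/2}$, and hence $|\phi'(x-a-w)|\le(1+|w|)|B|$ for every real $x$. By the residue theorem,
$$\Big|\sum_{j=0}^rv_j\phi'(x-\mu_j)\Big|=\Big|\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\phi'(x-a-w(\zeta))\,w'(\zeta)}{B(\zeta)}d\zeta\Big|\le L^C .\tag{6.3}$$

At the fixed configuration, $\chi(0)=\frac14\sum'a_q^2$ and condition 2 give $|v_0|\ge e^{\Psi-C\mathcal E}$. Let $v_*$ be the value of $\max_j|v_j|$ at that configuration, and put $u=v/v_*$.

We have
$$\log|v_j|=\log w'(\zeta_j)-\chi(\zeta_j)-\sum_{i\ne j}\log|\zeta_j-\zeta_i|+\sum_i\log(1-\zeta_i\zeta_j).$$
By condition 1, its partial derivatives are at most $L^C/\gamma$ in modulus. Thus each $v_j$ is constant on $\mathcal B$ up to a factor $1+o(1)$. The first two claims follow.

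The Fisher information is
$$\frac1K\int\frac{\big(\sum_ju_j\phi'(x-\mu_j)\big)^2}{\sum_j\phi(x-\mu_j)}\,dx,$$
where the denominator runs over all means. For $|x-a|\le R$ the denominator is at least $\phi(2)$, and by (6.3) the numerator is at most $e^{-2\Psi+C\mathcal E}$.

For $|x-a|>R$, Cauchy–Schwarz bounds the integrand by $\sum_{j\le r}u_j^2(x-\mu_j)^2\phi(x-\mu_j)$. Here $|x-\mu_j|\ge\mathcal E$, so this part of the integral is at most $e^{-\mathcal E^2/3}\le e^{-2\Psi}$. ∎

## 7 Estimating the Means from Samples

*Proof of Theorem 1, part 1.* Let $\hat\Gamma$ be the empirical distribution. Let $\hat\mu$ minimize $\|\Gamma_\nu-\hat\Gamma\|$ over sorted $\nu\in[0,k/\lambda]^K$.

Divide the line into $k$ intervals of $\Gamma_\mu$-mass $1/k$. By (a) in the proof of Proposition 1, a unit interval meets at most $CL^2$ of them. Since $n\ge k$, Bernstein's inequality shows that each of their sample counts is $n/k+O(L\sqrt{n/k})$, except with probability $k^{-2}$. Given that count, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the deviations of all subinterval counts by $O(L\sqrt{n/k})$, with the same exceptional probability.

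So, with probability $1-o(1)$,
$$\|\Gamma_{\hat\mu}-\Gamma_\mu\|\le2\|\hat\Gamma-\Gamma_\mu\|\le L^C/\sqrt{nk}.$$
Proposition 1 gives $\min(1,\max_j|\hat\mu_j-\mu_j|)\le e^{\Psi+C\mathcal E}\sqrt{k/n}$. For the stated $n$, this is at most $\epsilon<1$. ∎

*Proof of Theorem 1, part 2.* Condition on $K$ and on the box $\mathcal B$ containing $\mu$. Then $\mu$ is uniform on $\mathcal B$. With probability $1-o(1)$, Lemma 10 applies and no cell holds more than $L^2$ means. Fix such a box.

Let $\mathcal B'$ consist of the configurations in $\mathcal B$ with two properties:

- every cluster coordinate is more than $20L\epsilon$ from the ends of its cell;
- $\mu_{j_*}$ is more than $20L\epsilon$ from all other means.

Since $L^C\epsilon/\gamma^2\to0$, the set $\mathcal B'$ has relative volume $1-o(1)$.

For integers $0\le i\le L$, let $\Phi_i$ be the flow of $u$ for time $3i\epsilon$. It moves each coordinate by at most $6L\epsilon$. Thus it maps $\mathcal B'$ injectively into $\mathcal B$, with Jacobian $1+o(1)$.

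Let $\pi(\mu,\nu)$ be the probability that the algorithm, run on samples from $\Gamma_\mu$, returns an estimate of $\nu$ with $\epsilon$-precision. If $\mu\in\mathcal B'$ and $i\ne i'$, then coordinate $j_*$ of $\Phi_i\mu$ is more than $2\epsilon$ from every coordinate of $\Phi_{i'}\mu$. Hence
$$\sum_i\pi(\mu,\Phi_i\mu)\le1 .\tag{7.1}$$

Integrating the square root of the Fisher information along the flow bounds the Hellinger distance. It follows that the laws of $n$ samples from $\Gamma_\mu$ and $\Gamma_{\Phi_i\mu}$ differ in total variation by at most
$$3L\epsilon\sqrt{n/k}\;e^{-\Psi+C\mathcal E}.$$
This is $o(1)$ for the stated $n$. Changing variables and then using this bound, we get, uniformly in $i$,
$$\operatorname{avg}_{\mathcal B}\pi(\mu,\mu)=\operatorname{avg}_{\mathcal B'}\pi(\Phi_i\mu,\Phi_i\mu)+o(1)=\operatorname{avg}_{\mathcal B'}\pi(\mu,\Phi_i\mu)+o(1).$$
Average over $i$ and apply (7.1). The success probability is at most $1/L+o(1)$. ∎

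*Proof of Corollary 1.* Put $\eta=1-\theta$. Since $1/\theta\ge1+\eta$ and $S(\theta)\ge\eta^{-2}$,
$$\Psi\ge L+\min_{\eta>0}(L\eta+4\lambda^2\eta^{-2})=L+3(\lambda L)^{2/3}.$$
The minimizer is $\eta=2(\lambda^2/L)^{1/3}=o(1)$. At this value the discarded terms total $O(L\eta^2+\lambda^2)=o((\lambda L)^{2/3})$. Also $\mathcal E=o((\lambda L)^{2/3})$, so Theorem 1 gives the result. ∎

*Proof of Corollary 2.* The formula for $E(b)$ follows from Theorem 1 because $\mathcal E=o(L)$. Taking $\theta=1-b^{2/3}$ gives the limit as $b\to0$. Taking $\theta=1/b$, and using $S(\theta)\ge S(0)=\pi^2/8$, gives the behaviour as $b\to\infty$.

For the last claim, fix $b$ and put $\tau=\lambda/(b\sqrt L)$, so that $1\le\tau\le\lambda$ for large $k$. Take samples from a Poisson mixture of intensity $b\sqrt L$, add independent $\mathcal N(0,\tau^2-1)$ noise, and divide by $\tau$. The results are samples from a Poisson mixture of intensity $\lambda$. Hence
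$$n(k,\lambda,\epsilon)\ge n(k,b\sqrt L,\tau\epsilon)\ge k^{E(b)-o(1)}\lambda^{-2}\epsilon^{-2}.$$
Since $b$ is arbitrary, this proves the claim when $\lambda\le k^2$.

Suppose now that $\lambda>k^2$, so that all means lie in $[0,1]$. With probability $1-o(1)$ we have $K\ge k/2$, no interval of length $1/\lambda$ holds more than $L^2$ means, and $[0,L^2/\lambda]$ contains $r+1$ means at mutual distance at least $1/\lambda$, where $r=\lceil L\rceil$. Use cells of length about $\gamma^2/\lambda$. Move these $r+1$ means with velocities $v_j=\prod_{i\ne j}(\mu_j-\mu_i)^{-1}$, normalized as in Lemma 10.

The first claim of that lemma still holds, and the divergence is at most $L^C\lambda$. The normalizing constant is at least $(\lambda/L^2)^r$. Up to sign, $\sum_jv_j\phi'(x-\mu_j)$ is a divided difference, so it equals $\phi^{(r+1)}(x-t)/r!$ for some $t\in[0,1]$. By Cauchy's estimate this is at most $Ce^{C|x|}\phi(x)$ in modulus. The mixture density is at least $ce^{-|x|}\phi(x)$, so the Fisher information is at most $C(L^2/\lambda)^{2r}\le Ck^{-2r}$.

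Since $\lambda\epsilon\le\exp(-L^{3/4})$, the proof of part 2 applies to this flow. It gives $\epsilon^2n(k,\lambda,\epsilon)\ge k^{r}$. ∎

**Description of the algorithm.** The algorithm returns the $K$ means in $[0,k/\lambda]$ whose mixture best matches the empirical masses of all intervals of length at most $1$. It does not need to know $\epsilon$. It is a localized version of the minimum distance estimator of Deely and Kruse [3], which was also used in [8]. The potentials, test functions and anchors appear only in its analysis.

## A Appendix

### A.1 A Thought Experiment

Fix $\lambda=1$ and try to guess the sample complexity from the means alone. Each component receives about $n/k$ samples, which accounts for one factor of $k$.

**Guess A: use the closest pair.** Its gap is of order $1/k$. This suggests $k\epsilon^{-2}g_{\min}^{-2}\approx k^3\epsilon^{-2}$ samples.

**Guess B: use the PCF within a fixed range $R_0$.** Put
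$$\mathcal P_{R_0}(\mu_m)=\prod_{j\ne m}\min\big(1,|\mu_j-\mu_m|/R_0\big).$$
For $0<\theta<1$, Mecke's formula gives
$$\mathbb E\sum_m\mathcal P_{R_0}(\mu_m)^{-\theta}\le k\exp\Big(\frac{2R_0\theta}{1-\theta}\Big).$$
Take $\theta=1-L^{-1/2}$. Then $\min_m\mathcal P_{R_0}(\mu_m)\ge k^{-1}e^{-O(\sqrt L)}$ with probability $1-o(1)$. This suggests at most $k^3\epsilon^{-2}e^{O(\sqrt{\log k})}$ samples.

By Corollary 1, both guesses are too small. The tilted process of Section 6 places about $2L^{2/3}$ means within distance about $2L^{1/3}$ of a central one. Their density is roughly inversely proportional to the distance from the centre. To capture such a cluster, the range of the pair correlation factor has to grow with $k$.
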